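# An Optimal-Width Algorithm for PAC Learning of Junction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a junction tree from samples of a distribution on $n$ discrete variables, when the only assumption is that the distribution has treewidth at most $k$. For $k=1$, the Chow–Liu algorithm solves this problem. For $k\geq 2$, previous efficient algorithms require strong dependencies between the variables, or advance knowledge of the graph. We determine the price of removing these assumptions. For every fixed $k$, we give a polynomial-time algorithm that finds an accurate junction tree of width $O(k\log n/\log\log n)$. We then show that under the randomized Exponential Time Hypothesis, this width is optimal for every $k\geq2$, up to an absolute constant factor. In addition, no constant width is achievable unless $\mathsf{NP}=\mathsf{RP}$. The lower bounds use alphabets whose size grows with $n$. The results extend to a tight trade-off between the width and the running time.

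## 1 Introduction

Junction trees are a standard representation of high-dimensional distributions, and they underlie exact inference in graphical models (Lauritzen 1996). A junction tree arranges the variables in overlapping *bags*, which are placed on the nodes of a tree. Its *width* is the size of the largest bag minus one, and the *treewidth* of a distribution is the smallest width of a junction tree that represents it. The size of the model and the cost of inference are both exponential in the width. A learner should therefore return a junction tree that is accurate and also thin.

Suppose that the samples come from a distribution of treewidth at most $k$. If $k=1$, an accurate tree is found by a maximum spanning tree computation (Chow and Liu 1968). For larger $k$, Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) give PAC guarantees, provided that the dependencies in the model are sufficiently strong. To our knowledge, it has remained open whether this assumption can be dropped, even if the learner may return a junction tree of width $100k$, or of any width that depends only on $k$.

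In this work, we answer this question and identify the best achievable width. Fix $k\geq2$, and let each variable take at most $n$ values. Under the randomized Exponential Time Hypothesis, the smallest width that a polynomial-time learner can guarantee is
$$\Theta\left(\frac{k\log n}{\log\log n}\right).$$
More generally, for budgets $f$ between $\log n$ and a small power of $n$, the best width achievable in time $2^{O(f)}$ is $\Theta(k\log n/\log f)$. The constants in these width bounds do not depend on $k$.

The upper bound is unconditional and holds for all alphabet sizes. It is attained by an algorithm that we call `MSREP` (Multiway Splitting with Representatives). `MSREP` first converts the samples into combinatorial constraints, using tests on at most $2k+1$ variables at a time. It then splits the variables recursively. Splitting into halves would give width $O(k\log n)$. Instead, each level of `MSREP` shrinks the pieces by a factor of about $\sqrt{\log n}$, and still adds only $2k+2$ to the width. For a fixed alphabet, the learned model has size $n^{1+o(1)}$.

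The lower bound is based on variables that summarize other variables. Such a variable can make a separator smaller, but different branches of the junction tree compete for it. We show that allocating these variables is hard, and that the costs of failed allocations add up along a recursive construction.

## 2 Related Work

Near-optimal sample bounds for the Chow–Liu algorithm were proved by Bhattacharyya et al. (2021) and by Daskalakis and Pan (2021). For $k\geq2$, finding a maximum likelihood model of treewidth $k$ is NP-hard (Karger and Srebro 2001; Srebro 2003). That result concerns arbitrary data, which need not come from a distribution of small treewidth.

Narasimhan and Bilmes (2004) learn strongly connected models of bounded treewidth. They find approximate conditional independences, and combine them by a dynamic program in the style of Arnborg, Corneil, and Proskurowski (1987). Chechetka and Guestrin (2007) show that these independences can be certified from small marginals. Our atoms and Lemma A.1 follow their argument. Other efficient algorithms assume bounded degree and positivity (Abbeel, Koller, and Ng 2006), a known skeleton (Choo et al. 2024; Bhattacharyya et al. 2024), or an oracle for separation in the true graph (Korhonen, Fomin, and Parviainen 2024).

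A *support* of a hypergraph is a graph on the same vertices in which every hyperedge induces a connected subgraph. Finding a planar support is NP-hard (Johnson and Pollak 1987), and so is finding a support of treewidth three (Gottlob and Greco 2013). Our lower bound rests on a gap version of the latter problem, with treewidth two on one side and unbounded treewidth on the other. In contrast, for an explicitly given graph and fixed $k$, a decomposition of width $k$ can be found in linear time whenever one exists (Bodlaender 1996).

A description of exact Markov properties in terms of connected sets was given by Yeung, Lee, and Ye (2002). Our solid sets are a related notion that can be computed from samples. Recursive separation is the classical route to logarithmic approximations of treewidth (Bodlaender et al. 1995). Our pruning step uses the representative families of Monien (1985).

## 3 Setting and Notation

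Let $V=\{1,\ldots,n\}$, and let $P$ be the distribution of $(X_v)_{v\in V}$, where each variable takes at most $q$ values. Logarithms are in base two. For subsets of $V$, we write $H(A)$ and $I(A;B\mid S)$ for the entropy and the conditional mutual information of the corresponding variables. Let $A,B,S$ be disjoint, let $A'\subseteq A$ and $B'\subseteq B$, and let $S\subseteq S'\subseteq(A\cup B\cup S)\setminus(A'\cup B')$. The chain rule gives
$$I(A';B'\mid S')\leq I(A;B\mid S).\tag{1}$$

A *decomposition* of $U\subseteq V$ is a tree $T$ with a bag $W_t\subseteq U$ at each node $t$, such that the bags containing any given element of $U$ form a nonempty subtree. Its width is $\max_t|W_t|-1$. The graph $G_T$ joins two elements if they share a bag. Each edge $e$ of $T$ induces a partition $(A_e,S_e,B_e)$ of $U$. The *separator* $S_e$ is the intersection of the two bags of $e$. The *sides* $A_e$ and $B_e$ consist of the other elements that occur in the two parts of $T-e$.

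The *loss* of a decomposition of $V$ is
$$L_P(T):=\sum_t H(W_t)-\sum_e H(S_e)-H(V).\tag{2}$$
It is a standard fact that $L_P(T)$ is the minimum of $\mathrm{KL}(P\,\|\,Q)$ over the distributions $Q$ that factorize over the bags of $T$ (Lauritzen 1996; Srebro 2003). Moreover, if $L_P(T)=0$, then $I(A_e;B_e\mid S_e)=0$ for every edge $e$.

The distribution $P$ has treewidth at most $k$ if some decomposition $T^*$ of width at most $k$ has zero loss. After contracting edges between nested bags, all separators of $T^*$ have size at most $k$. The learner receives $k$, parameters $\epsilon,\delta\in(0,1)$, and independent samples from such a distribution. Its goal is to output, with probability at least $1-\delta$, a decomposition of small width with loss at most $\epsilon$.

## 4 The `MSREP` Algorithm

`MSREP` has two stages. The first uses the samples to define sets of variables that should not be separated. The second builds a decomposition that respects these sets. An integer parameter $b\geq2$ controls the trade-off between width and time.

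**Tests.** Let $\tau:=\epsilon/(kn^3)$. We run a test for every triple $(C_1,C_2,S)$ of disjoint sets such that $C_1,C_2$ are nonempty, $|C_1\cup C_2|\leq k+1$ and $|S|\leq k$. We use the following result of Bhattacharyya et al. (2021, Theorem 1.3), in the form given by Choo et al. (2024). Suppose that the product of the three alphabet sizes is at most $\sigma$. Then thresholding the empirical conditional mutual information on
$$O\left(\frac{\sigma}{\tau}\log\frac{\sigma}{\delta'}\,\log\frac{\sigma\log(1/\delta')}{\tau}\right)$$
samples is correct with probability at least $1-\delta'$. Here, correct means that the test accepts if $I(C_1;C_2\mid S)=0$ and rejects if $I(C_1;C_2\mid S)>\tau$. In our case, $\sigma=q^{2k+1}$.

**Solid sets.** Let $|S|\leq k$. A set $C\subseteq V\setminus S$ with $2\leq|C|\leq k+1$ is *$S$-bound* if the test $(C_1,C_2,S)$ rejects for every bipartition $(C_1,C_2)$ of $C$. The *$S$-atoms* are the parts of the finest partition of $V\setminus S$ that splits no $S$-bound set. A nonempty set $C$, of any size, is *solid* if it lies in a single $S$-atom for every $S$ with $|S|\leq k$ and $S\cap C=\emptyset$.

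Singletons are solid, and the union of two intersecting solid sets is solid. Hence the maximal solid subsets of any $Y\subseteq V$ partition $Y$. We call them the *components* of $Y$.

The components are computed by the following *refinement procedure*. Start from the partition $\{Y\}$. While some part $C$ is not solid, take a set $S$ that witnesses this and an $S$-atom $A$ that meets $C$, and replace $C$ by $C\cap A$ and $C\setminus A$. No step splits a solid subset of $Y$, so the final parts are the components. There are fewer than $n$ steps, which take time $n^{O(k)}$ in total.

**Partial solutions.** The second stage works on a subset $U\subseteq V$. A set is *large* if it has more than $|U|/b$ elements, and *small* otherwise. For $W\subseteq U$, a set $D$ is *$W$-closed* if it is a union of components of $U\setminus W$. Equivalently, $D\subseteq U\setminus W$, and $D$ contains every solid subset of $U\setminus W$ that it meets. Denote by $\mathrm{cl}_W(Z)$ the union of the components of $U\setminus W$ that meet $Z$.

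The algorithm stores pairs $(W,D)$, where $|W|\leq k+1$ and $D$ is $W$-closed. Each pair carries a decomposition of $W\cup D$ with root bag $W$. Some of its leaves are *pending*, which means that they will be decomposed recursively. The pair $(W,\emptyset)$ carries a single bag. Other pairs are created by two operations.

- **Move.** Given a pair $(W',D')$ and a set $W$, let $R:=\mathrm{cl}_W(W')\setminus(W'\cup D')$. The move is allowed if $W\cap D'=\emptyset$ and all components of $R$ are small. It creates the pair $(W,\,D'\cup\mathrm{cl}_W(W'))$. The new root $W$ has one child, with bag $W\cup W'$. The children of this node are the old root and, for each component $C$ of $R$, a pending leaf with bag $W\cup W'\cup C$.
- **Join.** Given pairs $(W,D_1)$ and $(W,D_2)$ with $D_1\cap D_2=\emptyset$, identify their roots to create the pair $(W,D_1\cup D_2)$.

**Pruning.** Two branches that need the same component cannot be joined, so a single partial solution for each $W$ is not enough. Keeping all of them is too expensive. We keep just enough of them to avoid any short list of elements that are needed elsewhere.

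Let $p:=2b(k+1)$. For a family $\mathcal G$ of $W$-closed sets, the procedure $\mathrm{Select}(\mathcal G,i)$ does nothing if $\mathcal G$ is empty. Otherwise, it keeps an arbitrary $D\in\mathcal G$. If $i>0$, it then calls $\mathrm{Select}(\{D'\in\mathcal G: D'\cap K=\emptyset\},\,i-1)$ for each component $K$ of $D$. The procedure $\mathrm{Prune}$ divides its input into classes, according to which large components of $U\setminus W$ each member contains. It runs $\mathrm{Select}(\cdot,p)$ on every class, and returns all the sets that were kept.

> **Algorithm 1: `MSREP`**
>
> **Input:** $k,b,\epsilon,\delta$, and samples from $P$.
> **Output:** A decomposition of $V$.
>
> Run the tests, compute the atoms, and return $\mathrm{Split}(V)$.
>
> **Procedure** $\mathrm{Split}(U)$, where $W$ and $W'$ range over the subsets of $U$ of size at most $k+1$:
>
> 1. Set $\mathcal F_0(W)\leftarrow\{\emptyset\}$ for every $W$.
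> 2. For $j=1,\ldots,2b$ and every $W$, collect the sets $D$ obtained
>    - by an allowed move to $W$ from $(W',D')$, for some $D'\in\mathcal F_{j-1}(W')$, or
>    - by joining disjoint sets $D_1\in\mathcal F_i(W)$ and $D_2\in\mathcal F_{j-i}(W)$, for some $0<i<j$.
>
>    Let $\mathcal F_j(W)$ be the result of applying $\mathrm{Prune}$ to this collection.
> 3. Find $j$, $W$ and $D\in\mathcal F_j(W)$ such that $D$ contains all large components of $U\setminus W$. Take the decomposition of $(W,D)$. For each component $C$ of $U\setminus(W\cup D)$, attach a pending leaf with bag $W\cup C$ to its root.
> 4. Every pending leaf has a bag $S\cup C$, where $S$ is the bag of its parent and $C$ is small. Replace the leaf by $\mathrm{Split}(C)$, with $S$ added to every bag. Return the result.

## 5 Analysis

Let $\mathcal E$ be the event that all tests are correct. There are at most $(3n+1)^{2k+1}$ tests. We run them on a common sample with $\delta'=\delta/(3n+1)^{2k+1}$, so that $\mathcal E$ has probability at least $1-\delta$. Below, $\widetilde O$ hides factors polynomial in $k$ and in $\log(nq/(\epsilon\delta))$.

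**Theorem 5.1.** *Suppose that $P$ has treewidth at most $k$. With probability at least $1-\delta$, `MSREP` returns a decomposition with loss at most $\epsilon$ and width less than*
$$(2k+2)(1+\log_b n).$$
*It uses $N=\widetilde O(q^{2k+1}n^3/\epsilon)$ samples, and runs in time $\big(N+(kb)^{O(kb)}\big)\,n^{O(k)}$.*

We first spell out the resulting trade-off. Fix $k$, let $\log n\leq f\leq n$, and set $b=\lceil\sqrt f\rceil+1$. The width is then $O(k\log n/\log f)$, and $(kb)^{O(kb)}=2^{o(f)}$. In particular, $f=\log n$ gives width $O(k\log n/\log\log n)$, in time polynomial in $n$, $q$, $1/\epsilon$ and $\log(1/\delta)$.

**Example 5.2.** Suppose that we also wish to fit the parameters. A decomposition of width $w$ defines a Bayesian network of in-degree at most $w$. The add-one estimator fits this network with excess KL divergence $\epsilon$ from $\widetilde O(nq^{w+1}/\epsilon)$ samples (Bhattacharyya et al. 2021). For fixed $k$ and $q$, our width gives $q^{w+1}=n^{o(1)}$. We thus obtain in polynomial time a model $Q$ with $\mathrm{KL}(P\,\|\,Q)\leq2\epsilon$, whose size and inference cost are $n^{1+o(1)}$. With $b=2$, the corresponding bound is only $n^{O(k)}$. $\square$

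Call a decomposition of $U$ *safe* if for every edge $e$, no solid subset of $U\setminus S_e$ meets both sides of $e$. This holds exactly when one side of each edge $e$ is $S_e$-closed. The first lemma reduces learning to finding a safe decomposition. It is proved in Appendix A.

**Lemma 5.3.** *Under $\mathcal E$, the decomposition $T^*$ is safe, and every safe decomposition of $V$ has loss at most $\epsilon$.*

The second lemma shows that the algorithm builds only safe decompositions.

**Lemma 5.4.** *Every set collected for $(j,W)$ in step 2 is a union of at most $j(k+1)$ components of $U\setminus W$. If step 3 succeeds in all calls, then $\mathrm{Split}(U)$ returns a safe decomposition of $U$.*

*Proof.* We prove the first claim by induction on $j$. We show at the same time that in every stored decomposition, the lower side of each edge $e$ is $S_e$-closed. Joins clearly preserve both properties.

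Consider a move that creates $D=D'\cup\mathrm{cl}_W(W')$. The new tree is a decomposition of $W\cup D$, since $W\cap D'=\emptyset$ and $W'\setminus W\subseteq\mathrm{cl}_W(W')$. Let $K$ be a component of $U\setminus W$ that meets $D$. If $K$ meets $W'$, then $K\subseteq D$, and there are at most $k+1$ such components. Otherwise, $K$ meets $D'$, and so it lies in a component $K'\subseteq D'$ of $U\setminus W'$. Since $K'$ avoids $W$, we have $K=K'$. This proves the first claim.

The move adds edges with separators $W$, $W'$ and $W\cup W'$. Their lower sides are $D$, $D'$ and the components of $R$, respectively. It remains to check that $R$ is $(W\cup W')$-closed. A solid subset of $U\setminus(W\cup W')$ that meets $R$ lies in $\mathrm{cl}_W(W')$. It cannot meet $D'$, since it would then lie in $D'$. Hence it lies in $R$.

The leaves added in step 3 also have closed lower sides. Thus the decomposition of $U$ is safe before step 4, and step 4 does not change the partitions induced by its edges. Consider an edge $e$ of $\mathrm{Split}(C)$, with lower side $A\subseteq C$. After step 4, its separator is $S\cup S_e$. A solid subset of $U\setminus(S\cup S_e)$ that meets $A$ lies in $C$, because $C$ is $S$-closed. By induction on the size of the set, $\mathrm{Split}(C)$ is safe, and so this solid set lies in $A$. $\square$

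The third lemma is the guarantee of the pruning step.

**Lemma 5.5.** *Each call to $\mathrm{Prune}$ returns at most $2^{b+1}p^p$ sets. If $|F|\leq p$ and an input set $D$ avoids $F$, then some returned set avoids $F$ and has the same large components as $D$.*

*Proof.* There are fewer than $b$ large components, and hence at most $2^b$ classes. The recursion of $\mathrm{Select}$ has depth $p$, and by Lemma 5.4 its branching is at most $p$. This gives the size bound.

We show by induction on $i$ that if $|F|\leq i$ and some $D\in\mathcal G$ avoids $F$, then $\mathrm{Select}(\mathcal G,i)$ keeps a set that avoids $F$. Suppose that the first set kept meets $F$, in a component $K$. Since $D$ is $W$-closed and avoids $F$, it avoids $K$. Thus $D$ belongs to the family passed to the call for $K$. All members of that family avoid $K$, so it suffices to apply the induction hypothesis to $F\setminus K$. $\square$

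The last lemma shows that the pruned families still contain a solution.

**Lemma 5.6.** *If $U$ has a safe decomposition of width at most $k$, then step 3 of $\mathrm{Split}(U)$ succeeds.*

*Proof.* Root such a decomposition $T$. The *branches* of a node $t$ are the trees of $T-t$. Each element of $U\setminus W_t$ occurs in exactly one branch. By safety,

$(\ast)$ all elements of a solid subset of $U\setminus W_t$ occur in the same branch of $t$.

Assign each element to the highest node whose bag contains it. Repeatedly take a deepest node whose remaining subtree has more than $|U|/b$ assigned elements, mark this node, and discard its subtree. This marks fewer than $b$ nodes. Mark the root as well, and close the marked set under lowest common ancestors. Fewer than $2b$ nodes are now marked. Each tree that is left after deleting the marked nodes from $T$ has at most $|U|/b$ assigned elements. By $(\ast)$, a solid set that avoids all marked bags is assigned to just one of these trees. Therefore,

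$(\ast\ast)$ every large solid subset of $U$ meets a marked bag.

Call a marked node $s$ a *successor* of $t$ if $t$ is its nearest marked proper ancestor. By the closure property, the marked nodes in the branch of $t$ that contains $s$ are exactly $s$ and its marked descendants. In particular, distinct successors lie in distinct branches.

Let $t$ be marked, and let $\mathcal S$ be a set of successors of $t$. Let $j$ be the number of marked nodes in the subtrees rooted at members of $\mathcal S$, and let $Z$ be the union of the bags of these marked nodes. We prove the following by induction on $j$.

*Claim. If $F\subseteq U$ avoids $\mathrm{cl}_{W_t}(Z)$ and $|F|\leq p-j(k+1)$, then some $D\in\mathcal F_j(W_t)$ avoids $F$ and contains every large component of $U\setminus W_t$ that meets $Z$.*

For $j=0$, take $D=\emptyset$. For $j>0$, by Lemma 5.5 it suffices to find such a set before pruning.

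*Case 1: $\mathcal S=\{s\}$.* Write $Z=W_s\cup Z'$, where $Z'$ is the union of the bags of the $j-1$ marked proper descendants of $s$. By $(\ast)$, the elements of $\mathrm{cl}_{W_s}(Z')$ occur only below $s$, so none of them is in $W_t$. It follows that $\mathrm{cl}_{W_s}(Z')\subseteq\mathrm{cl}_{W_t}(Z)$. We may therefore apply the claim to $s$, the set of all its successors, and $F\cup W_t$. This gives a set $D'\in\mathcal F_{j-1}(W_s)$ that avoids $F\cup W_t$, and contains every large solid subset of $U\setminus W_s$ that meets $Z'$.

We check that the move from $(W_s,D')$ to $W_t$ is allowed. Let $C$ be a component of $\mathrm{cl}_{W_t}(W_s)\setminus(W_s\cup D')$. By $(\ast)$, its elements occur only in the branch of $t$ that contains $s$. If $C$ were large, then by $(\ast\ast)$ it would meet $Z'$. It would then lie in $D'$, a contradiction.

The move creates $D=D'\cup\mathrm{cl}_{W_t}(W_s)$, which avoids $F$. Let $K$ be a large component of $U\setminus W_t$ that meets $Z$. If $K$ meets $W_s$, then $K\subseteq\mathrm{cl}_{W_t}(W_s)$. Otherwise $K$ meets $Z'$, and $K\subseteq D'$.

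*Case 2: $|\mathcal S|\geq2$.* Split $\mathcal S$ into nonempty sets $\mathcal S_1,\mathcal S_2$, with corresponding $j_1,Z_1$ and $j_2,Z_2$. By $(\ast)$, $Z_2$ avoids $\mathrm{cl}_{W_t}(Z_1)$. Also, $|Z_2|\leq j_2(k+1)$. Apply the claim to $\mathcal S_1$ and $F\cup Z_2$, to obtain $D_1$. This set is $W_t$-closed and avoids $Z_2$, so it avoids $\mathrm{cl}_{W_t}(Z_2)$.

Let $F_1$ contain one element from each component of $D_1$. By Lemma 5.4, $|F_1|\leq j_1(k+1)$. Apply the claim to $\mathcal S_2$ and $F\cup F_1$, to obtain $D_2$. This set is $W_t$-closed and avoids $F_1$, so it is disjoint from $D_1$. The join $D_1\cup D_2$ has the required properties, which proves the claim.

Finally, apply the claim to the root, the set of all its successors, and $F=\emptyset$. By $(\ast\ast)$, the resulting set contains all large components, as step 3 requires. $\square$

*Proof of Theorem 5.1.* Assume $\mathcal E$. By Lemma 5.3, $T^*$ is safe. Intersecting its bags with any $U\subseteq V$ gives a safe decomposition of $U$. Hence, by Lemma 5.6, step 3 always succeeds. The output is safe by Lemma 5.4, so its loss is at most $\epsilon$ by Lemma 5.3.

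Each level of the recursion divides the size of the set by at least $b$, and contributes at most $2k+2$ elements to any bag. There are at most $1+\log_b n$ levels, which gives the width bound. The sets at each level are disjoint, so each level has at most $n$ calls. By Lemma 5.5, each call takes time $(kb)^{O(kb)}n^{O(k)}$. The tests take time $N n^{O(k)}$. $\square$

## 6 A Matching Lower Bound

We now show that the width in Theorem 5.1 cannot be improved by more than a constant factor, even for constant accuracy. A *$(k,w)$-learner* receives samples from any distribution of treewidth at most $k$ with $q\leq n$. With probability at least $2/3$, it outputs a decomposition of width at most $w(n)$ and loss at most $1$.

A *budget* is an integer function $f$ that is computable in time polynomial in $n$ and satisfies $f(n+1)\leq2f(n)$ for $n\geq 2$. The randomized Exponential Time Hypothesis (rETH; see Impagliazzo and Paturi 2001 for the deterministic form) implies that no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $2^{o(\nu)}$.

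**Theorem 6.1.** *There is an absolute constant $c>0$ such that the following hold for every fixed $k\geq2$.*

1. *Unless $\mathsf{NP}=\mathsf{RP}$, there is no polynomial-time $(k,w)$-learner for any constant $w$.*
2. *Let $f$ be a budget with $\log n\leq f(n)\leq n^c$ for all large $n$. Under rETH, there is no $(k,w)$-learner with running time $2^{O(f(n))}$ and $w(n)=\lfloor ck\log n/\log f(n)\rfloor$.*

The choice $f(n)=\lceil\log n\rceil$ covers all polynomial-time learners. Taking $f$ to be a power of $\log n$ shows that quasi-polynomial time saves only a constant factor in the width.

The proof uses three lemmas. The first gives a hard allocation problem. There is a set $\mathcal A$ of *anchors* and a disjoint set $\mathcal Z$ of *resources*. A *demand* is a pair $(a,L)$ with $a\in\mathcal A$ and $L\subseteq\mathcal Z$. A graph on $\mathcal A\cup\mathcal Z$ *serves* this demand if $a$ has a neighbor in $L$.

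**Lemma 6.2.** *Given a 3-CNF formula $\varphi$ with $m$ clauses and an integer $w\geq2$, one can construct anchors, resources and demands in time $(mw)^{O(1)}$, such that the following hold.*

1. *If $\varphi$ is satisfiable, then all demands are served by a tree that consists of a path through $\mathcal A$, with each resource attached to one anchor.*
2. *If $\varphi$ is unsatisfiable, then every graph that serves all demands has treewidth greater than $w$.*

*Proof.* Create $3(w+1)$ anchors for each clause. An *option* is a pair $(a,\ell)$, where $a$ is an anchor and $\ell$ is a literal of its clause. Create a private resource for each option, and a shared resource for each pair of options with opposite literals. Let $R(a,\ell)$ be the set of resources of the option $(a,\ell)$.

For each anchor $a$, create a demand $(a,L)$ for every set $L$ that is obtained by choosing one element of $R(a,\ell)$ for each literal $\ell$ of its clause. A graph serves all demands of $a$ if and only if, for some $\ell$, the anchor $a$ is adjacent to all of $R(a,\ell)$.

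If $\varphi$ is satisfiable, fix a satisfying assignment and choose a true literal for each anchor. The corresponding sets $R(a,\ell)$ are pairwise disjoint. Attach each of them to its anchor, attach the other resources to arbitrary anchors, and join the anchors by a path.

Now suppose that $\varphi$ is unsatisfiable, and that a graph serves all demands. Choose for each anchor $a$ a literal $\ell$ such that $a$ is adjacent to all of $R(a,\ell)$. For each clause, fix a literal that was chosen for at least $w+1$ of its anchors. Since $\varphi$ is unsatisfiable, two of the fixed literals are opposite. The corresponding anchors and their shared resources contain a subdivision of $K_{w+1,w+1}$, which has treewidth $w+1$. $\square$

The second lemma nests copies of this problem. In each copy, a resource passes the constraints of all earlier levels on to the next level. If no resource does so, each earlier level must be connected to the next level separately.

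**Lemma 6.3.** *Given a 3-CNF formula $\varphi$ with $m$ clauses and integers $w\geq k\geq2$, one can construct a hypergraph in time $(mw)^{O(w/k)}$, such that the following hold.*

1. *If $\varphi$ is satisfiable, then the hypergraph has a connected support of treewidth at most $k$.*
2. *If $\varphi$ is unsatisfiable, then it has no support of treewidth at most $w$.*

*Proof.* Let $d:=\lceil(w+2)/(k-1)\rceil\leq5w/k$. Take a rooted tree with $d$ levels, in which every internal node has one child for each demand of Lemma 6.2. Each node $u$ *owns* a copy $\mathcal A_u$ of the anchors, a copy $\mathcal Z_u$ of the resources, and a set $Y_u$ of $k-2$ additional vertices. The *groups* of $u$ are the set $\mathcal A_u$ and the $k-2$ singletons of $Y_u$.

For a child $v$ of $u$, let $(a_v,L_v)$ be its demand, with $a_v\in\mathcal A_u$ and $L_v\subseteq\mathcal Z_u$. Let $V_v$ be the set of vertices owned by $v$ and its descendants. There are two kinds of hyperedges.

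- **(a)** For every non-root node $v$, the set $\{a_v\}\cup V_v$.
- **(b)** For every downward path $u_0,\ldots,u_j$ with $j\geq0$, every group $\Gamma$ of $u_0$ and every group $\Gamma'$ of $u_j$, the set $\Gamma\cup L_{u_1}\cup\cdots\cup L_{u_j}\cup\Gamma'$.

Taking $j=0$ and $\Gamma=\Gamma'$ shows that every group is a hyperedge. The size of the construction is $(mw)^{O(d)}$.

*Satisfiable case.* Place the tree from Lemma 6.2 on each $\mathcal A_u\cup\mathcal Z_u$. For every non-root $v$, let $z_v\in L_v$ be a neighbor of $a_v$ in this tree. Let $N_v:=Y_v\cup\{z_v\}$, and let $N_v:=Y_v$ for the root. Join every vertex of $N_v$ to all other vertices owned by $v$. For non-root $v$, also join $a_v$ to one anchor $a'_v\in\mathcal A_v$.

The vertices owned by each node induce a connected graph. The edges $a_va'_v$ then show that the whole graph is connected, and that so is every hyperedge of kind (a). Consider a hyperedge of kind (b). Each group is connected, and any two groups of one node are adjacent. This settles the case $j=0$. For $j\geq1$, every vertex of $L_{u_1}$ has a neighbor in $\Gamma$. For $1\leq i<j$, the vertex $z_{u_i}\in L_{u_i}$ is adjacent to all of $L_{u_{i+1}}$. Lastly, $z_{u_j}$ is adjacent to all of $\Gamma'$. Hence the graph is a support.

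To bound its treewidth, take for each node $v$ a width-one tree decomposition of the tree on $\mathcal A_v\cup\mathcal Z_v$, and add $N_v$ to every bag. These bags have size at most $k+1$. For non-root $v$, create the bag $\{a_v,z_v,a'_v\}$, of size $3\leq k+1$. Link it to a bag of the parent of $v$ that contains $a_v$ and $z_v$, and to a bag of $v$ that contains $a'_v$. The result is a tree decomposition of the graph, of width at most $k$.

*Unsatisfiable case.* Suppose that $G$ is a support of treewidth at most $w$. We claim that every internal node $u$ has a child $v$ such that $G$ has no edge between $V_v$ and $L_v$. By (a), for each $a\in\mathcal A_u$, the set $\{a\}\cup\bigcup_{v:a_v=a}V_v$ is connected in $G$. These sets are pairwise disjoint, and they avoid $\mathcal Z_u$. Contracting each of them to its anchor gives a minor of $G$ on $\mathcal A_u\cup\mathcal Z_u$. If the claim fails, then this minor serves all demands. This contradicts Lemma 6.2, since taking a minor does not increase the treewidth.

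Follow such children from the root, to obtain a path $u_1,\ldots,u_d$. The $(k-1)d$ groups of these nodes are disjoint, and each is connected in $G$. Let $\Gamma$ and $\Gamma'$ be distinct groups of $u_i$ and $u_j$, where $i\leq j$. The hyperedge $\Gamma\cup L_{u_{i+1}}\cup\cdots\cup L_{u_j}\cup\Gamma'$ is connected in $G$. For $i<h\leq j$ we have $\Gamma'\subseteq V_{u_h}$, so $\Gamma'$ has no neighbor in $L_{u_h}$. Therefore, $\Gamma'$ has a neighbor in $\Gamma$. The groups thus form a complete minor on $(k-1)d\geq w+2$ vertices. This is impossible in a graph of treewidth at most $w$. $\square$

The third lemma turns a hypergraph into a distribution.

**Lemma 6.4.** *Let $h_1,\ldots,h_M$ be nonempty subsets of $V$. Draw $J$ uniformly from $\{1,\ldots,M\}$, and draw an independent fair bit $\xi$. Let $P$ be the distribution of the variables $X_v=(J,\ \xi\cdot\mathbf 1[v\in h_J])$. If $G_T$ is a connected support, then $L_P(T)=0$. If $G_T$ is not a support, then $L_P(T)\geq1/M$.*

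*Proof.* For nonempty $A$, we have $H(A)=\log M+|\{j:h_j\cap A\neq\emptyset\}|/M$. For nonempty $h\subseteq V$, let $\kappa(h)$ be the number of connected components of $G_T[h]$. The nodes of $T$ whose bags meet $h$, together with the edges whose separators meet $h$, form a forest with $\kappa(h)$ trees. Hence the number of these nodes minus the number of these edges is $\kappa(h)$. Substituting in Eq. (2) gives
$$L_P(T)=(\kappa(V)-1)\log M+\frac1M\sum_{j=1}^M(\kappa(h_j)-1).$$
Both claims follow. $\square$

*Proof of Theorem 6.1.* Given $\varphi$ and $w\geq k$, construct the hypergraph of Lemma 6.3. Repeat hyperedges until their number $M$ is a power of two. Take $2M$ independent copies of the distribution of Lemma 6.4, on disjoint sets of variables. The product distribution can be sampled exactly and efficiently. Its alphabet size is $2M$, which is at most its number of variables. It has at most $(mw)^{c_0w/k}$ variables, for an absolute constant $c_0\geq1$. Pad it with constant variables to any desired number $n\geq(mw)^{c_0w/k}$.

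Run the learner on this distribution, and stop it when its time bound is reached. Accept if it returns a decomposition $T$ of width at most $w$ such that $G_T$ induces a support on at least one copy. By Lemma 6.3, an unsatisfiable formula is never accepted.

If $\varphi$ is satisfiable, then by Lemmas 6.3 and 6.4 the distribution has treewidth at most $k$. With probability at least $2/3$, the learner therefore returns a decomposition of width at most $w$ and loss at most $1$. By Eq. (2) and independence, this loss is the sum of the losses of the restrictions to the copies. Some copy thus has loss at most $1/(2M)$. By Lemma 6.4, we accept.

For claim 1, we may assume that the constant $w$ is at least $k$. The reduction then runs in polynomial time, and places 3-SAT in $\mathsf{RP}$.

For claim 2, let $c:=1/(6c_0)$, and assume that $m$ is large. Let $n\geq2$ be the least integer with $f(n)\geq m^{1/4}$, and write $f=f(n)$ and $w=w(n)$. Then $f\leq2m^{1/4}$ and $n\leq2^f$. Since $f\leq n^c$, we have $w\geq k$. Also, $w\leq kf\leq f^2$ and $m\leq f^4$. Therefore,
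$$(mw)^{c_0w/k}\leq f^{\,6c_0c\log n/\log f}=n,$$
and the reduction applies with this $n$. Its running time is $2^{O(f)}=2^{O(m^{1/4})}$. A formula on $\nu$ variables has $O(\nu^3)$ distinct clauses. Hence 3-SAT is decided in randomized time $2^{O(\nu^{3/4})}$, contradicting rETH. $\square$

## 7 Discussion

For every fixed $k\geq2$, and under rETH, the best width that an efficient learner can guarantee for distributions of treewidth $k$ is $\Theta(k\log n/\log\log n)$. Thus, when alphabets may be large, the guarantee of Chow and Liu does not extend beyond trees, even with a constant-factor increase in width. Two questions remain. Our lower bound uses alphabets that grow with $n$, and we do not know whether constant width is achievable for binary variables. We have also not optimized the cubic dependence of the sample size on $n$.

## A Proof of Lemma 5.3

We first show that atoms are approximately conditionally independent. The argument is that of Chechetka and Guestrin (2007), and we include it to keep the paper self-contained.

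**Lemma A.1.** *Assume $\mathcal E$. Let $|S|\leq k$, let $A$ be a union of $S$-atoms, and let $B=V\setminus(A\cup S)$. Then $I(A;B\mid S)\leq kn\tau$.*

*Proof.* For nonempty $C\subseteq V\setminus S$ with $|C|\leq k+1$, let $\psi(C):=I(C\cap A;C\cap B\mid S)$. We show by induction that $\psi(C)\leq(|C|-1)\tau$. If $C$ lies in $A$ or in $B$, then $\psi(C)=0$. Otherwise, $C$ is not $S$-bound, so the test accepts some bipartition $(C_1,C_2)$ of $C$. By subadditivity of entropy,
$$\psi(C)\leq\psi(C_1)+\psi(C_2)+I(C_1;C_2\mid S)\leq(|C|-1)\tau.$$

Root $T^*$, and let $t(v)$ be the highest node whose bag contains $v$. Order $V$ by the depth of $t(v)$, breaking ties arbitrarily. Let $\pi(v)$ be the set of elements of $W_{t(v)}$ that precede $v$. Then $|\pi(v)|\leq k$. If $t(v)$ is the root, then $\pi(v)$ contains all predecessors of $v$. Otherwise, consider the edge above $t(v)$. Its separator is contained in $\pi(v)$, the element $v$ is on its lower side, and all predecessors outside $\pi(v)$ are on its upper side. By Eq. (1), each $v\notin S$ is thus independent of its predecessors given $\pi(v)\cup S$. The chain rule gives
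$$H(A\cup B\mid S)=\sum_{v\notin S}H(v\mid\pi(v)\cup S).$$

Since conditioning does not increase entropy, $H(A\mid S)\leq\sum_{v\in A}H(v\mid(\pi(v)\cap A)\cup S)$, and similarly for $B$. Therefore,
$$I(A;B\mid S)\leq\sum_{v\in A}I\big(v;\pi(v)\cap B\mid(\pi(v)\cap A)\cup S\big)+\sum_{v\in B}I\big(v;\pi(v)\cap A\mid(\pi(v)\cap B)\cup S\big).$$
By Eq. (1), the term of $v$ is at most $\psi((\{v\}\cup\pi(v))\setminus S)\leq k\tau$. $\square$

*Proof of Lemma 5.3.* Let $(A,S,B)$ be induced by an edge of $T^*$. Then $|S|\leq k$ and $I(A;B\mid S)=0$. If a set $C\subseteq V\setminus S$ of size at most $k+1$ meets both sides, then the test $(C\cap A,C\cap B,S)$ accepts, so $C$ is not $S$-bound. Hence every $S$-atom lies in one side, and so does every solid set that avoids $S$. Thus $T^*$ is safe.

For the second claim, define $g(C):=H(C\mid V\setminus C)$. For disjoint $C_1,C_2$,
$$g(C_1\cup C_2)-g(C_1)-g(C_2)=I\big(C_1;C_2\mid V\setminus(C_1\cup C_2)\big)\geq0.\tag{3}$$

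Let $T$ be a safe decomposition of $V$, and let $(A,S,B)$ be induced by one of its edges. Here $S$ may have any size. Run the refinement procedure on $V\setminus S$. Each step splits a part $C$ along an $S'$-atom, for some $S'\subseteq V\setminus C$. By Eq. (1), Eq. (3) and Lemma A.1, the step decreases the sum of $g$ over the parts by at most $kn\tau$. There are fewer than $n$ steps. By safety, each final part $K$ lies in $A$ or in $B$. Since $g$ is superadditive by Eq. (3),
$$g(V\setminus S)\leq\sum_K g(K)+kn^2\tau\leq g(A)+g(B)+kn^2\tau.$$
By Eq. (3) again, $I(A;B\mid S)\leq kn^2\tau$.

Finally, root $T$, and order its nodes so that each node follows its parent. Let $S_t$ be the separator of the edge above $t$, and let $E_t$ be the union of the bags that precede $t$. Then $W_t\cap E_t=S_t$. By Eq. (2) and the chain rule,
$$L_P(T)=\sum_{t\neq\mathrm{root}}I(W_t\setminus S_t;\,E_t\setminus S_t\mid S_t).$$
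The sets $W_t\setminus S_t$ are pairwise disjoint, so at most $n$ terms are nonzero. The two arguments of each term lie on opposite sides of the edge above $t$. By Eq. (1), each term is therefore at most $kn^2\tau$. Hence $L_P(T)\leq kn^3\tau=\epsilon$. $\square$
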